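# Speed optimization over a path with heterogeneous arc costs and multiple time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Nip gave an exact algorithm for choosing speeds along a fixed route when every arc has its own convex cost and every node has one time window. We allow several windows per node, which makes the problem nonconvex. Let $n$ be the number of arcs, $U\ge n$ the time horizon, and $K$ the number of windows beyond one per node. For integer times, we find an optimal schedule in $O(n(K+1)\log^4U)$ time, using only evaluations of the costs. This is optimal up to logarithmic factors: when $K\ge2$ and $U\ge(nK)^4$, general convex costs require $\Omega(nK\log U)$ evaluations, even with randomization. If the costs are given explicitly as convex piecewise linear functions with integer breakpoints, the running time is linear in the input size up to logarithmic factors. For real times and Lipschitz costs, we obtain a feasible schedule within $\varepsilon$ of the optimal cost in time polylogarithmic in $1/\varepsilon$.

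**Keywords.** maritime transportation; speed optimization; multiple time windows; resource allocation

## 1 Introduction

A ship's fuel bill depends heavily on its speed, and its speed is dictated by the times at which ports can receive it. These times often do not form an interval. A port may be accessible only at high tide, in daylight, or during a few free berth slots. The planner must then choose the windows and the speeds together.

> **Speed Optimization with Multiple Windows:** Each arc of a path has its own convex cost, and each node has a list of admissible time windows. Which service times, one in an admissible window at each node, have the least total cost?

He, Zhang and Nip [6, Theorem 1] answer this question when each node has one window. Their algorithm ignores the windows, pins the most violated node to the boundary of its window, and recurses. With several windows this rule can fail (Section 7), and the number of ways to select windows is exponential.

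We remove the one-window hypothesis at nearly the least possible cost. Let $n$, $U$ and $K$ be as in the abstract, and let times be integers. Our results are the following.

- The optimal cost can be computed from $O((K+1)\log(n+K)\log U)$ single-window problems (Theorem 1). For convex costs given by an evaluation oracle, an optimal schedule is found in $O(n(K+1)\log n\log(n+K)\log^2U)$ time (Theorem 2(a)).
- For convex piecewise linear costs with integer breakpoints and $P$ explicitly listed segments, the time is $O(P\log P+(n+K)\log(n+K)\log U\log P)$ (Theorem 2(b)). The schedule is then also optimal over real times.
- For $n\ge4$, $K\ge2$ and $U\ge(nK)^4$, exact optimization in the oracle model needs $\Omega(nK\log U)$ evaluations (Theorem 3).

To our knowledge, the first result is the first near-optimal bound for multiple windows with general heterogeneous convex costs. The second is the first near-linear bound for multiple windows in the piecewise linear case. We claim no speedup for $K=0$, where we call the best published algorithm as a subroutine.

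Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the algorithm, and Section 5 solves its subproblem. Section 6 proves the lower bound, Section 7 works through an example, and Section 8 concludes.

## 2 Literature Review

Speed optimization on a fixed route with time windows was introduced in [3]. For identical arc costs, a recursive algorithm was proposed in [11] and proved exact in [8]. Heterogeneous costs were treated in [6]. In terms of travel times, the single-window problem is a resource allocation problem with nested lower and upper bounds. The best published bound is due to Vidal, Gribel and Jaillet [14]: $O(n\log n\log B)$ time for $B$ integer units of resource. The infeasibility-guided approach of [6] is developed further in [16]. Lower bounds logarithmic in $B$ go back to Hochbaum [7]. All these models have convex constraints.

Disconnected port availability appears in liner schedule design [15], where it is handled by mixed-integer methods. The closest algorithmic work is by Hashimoto, Ibaraki, Imahori and Yagiura [5]; see also the survey [13]. They give a polynomial dynamic program for convex piecewise linear travel costs and piecewise linear, possibly nonconvex, node penalties. These penalties are more general than our windows. Their method constructs the value function at every node, and these functions can have total size $\Omega(nP)$. In [12], disjoint intervals are imposed on the individual allocations, whereas ours constrain their partial sums.

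Our algorithm borrows several ideas. Lee and Preparata [9] find Euclidean shortest paths among parallel segments by a sweep that keeps an ordered list of regions rooted at obstacle endpoints. Ordered candidate lists are also standard in convex dynamic programming [4]. Certificates with precomputed expiry come from kinetic data structures [1], and our exchange arguments are those of discrete convex analysis [10]. What is new here is a sweep that sees the costs only through single-window optimal values, together with the proof that its certificates work although they ignore all future gaps between windows.

## 3 Problem description

The nodes are $0,\dots,n$, and arc $i$ joins node $i-1$ to node $i$. The set $T_i\subseteq[0,U]$ is a union of $k_i\ge1$ disjoint closed windows with integer endpoints, listed in order. Put $K=\sum_i(k_i-1)$. Arc $i$ has an integer minimum travel time $\ell_i\ge0$ and a continuous convex cost $f_i$ on $[\ell_i,U]$. The integer $U$ satisfies $U\ge n\ge2$ and $U>\ell_i$. The problem is

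$$
\begin{aligned}
\min\ &\sum_{i=1}^n f_i(t_i-t_{i-1})\\
\text{s.t. }&t_i-t_{i-1}\ge\ell_i, &&i=1,\dots,n,\\
&t_i\in T_i, &&i=0,\dots,n.
\end{aligned}\tag{1}
$$

Arithmetic operations, rounding, comparisons and evaluations of $f_i$ take unit time.

The model of [6] has this form. Let arc $i$ have length $d_i$, maximum speed $u_i$, and cost $c_i(v)$ per unit distance, minimized at an admissible speed $v_i^*$. Then $\ell_i=d_i/u_i$ and $f_i(x)=d_i\,c_i(\max\{v_i^*,d_i/x\})$; see [6, Propositions 1 and 4]. This transformation is made arc by arc for fixed service times, so the shape of $T_i$ does not affect it. The function $f_i$ has Lipschitz constant $u_i^2c_i'(u_i)$. Rational data become integral after a change of time unit.

We solve (1) over integer times. The following standard rounding argument covers real times.

**Proposition 1.** *Suppose that (1) is feasible over real times.*

*(a) If the $f_i$ are piecewise linear with integer breakpoints, some optimal solution is integral.*

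*(b) If the $f_i$ are $\Lambda$-Lipschitz and $N\ge n\Lambda/\varepsilon$ is a positive integer, some feasible solution with times in $\frac1N\mathbb Z$ is within $\varepsilon$ of the optimal cost.*

*Proof.* Take an optimal $t$ and replace each $t_i$ by $\lfloor Nt_i+\theta\rfloor/N$, with one common $\theta$ uniform in $[0,1)$. Feasibility is preserved because the data are integers. Each travel time moves to one of the two nearest multiples of $1/N$, and its expectation is unchanged. The first fact gives (b). With $N=1$, the two facts give (a). □

In case (b), our time bounds therefore hold with $NU$ in place of $U$.

## 4 The proposed algorithm

From now on, times are integers and intervals are intervals of integers. We make two normalizations.

- We assume $T_0=\{0\}$ and $T_n=\{U\}$. Artificial end nodes, attached by arcs with $\ell=0$ and $f=0$, achieve this.
- We replace the minimum travel times by a penalty. Let $\Lambda_i$ be the largest value of $|f_i(x+1)-f_i(x)|$ for $\ell_i\le x<U$; it is attained at an end of this range. Put $M=1+U\sum_i\Lambda_i$, and set $f_i(x)=f_i(\ell_i)+M(\ell_i-x)$ for $-U\le x<\ell_i$. The extended function is convex. A schedule that violates some $\ell_i$ costs more than any schedule that violates none. Thus the penalized optimum solves (1) or shows that (1) is infeasible.

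### 4.1 Paths and anchors

Choose intervals $H_i$, called *frames*, with $T_i\subseteq H_i\subseteq[0,U]$, $H_0=T_0$ and $H_n=T_n$. A *gap* is a maximal interval of $H_i\setminus T_i$. Let $G$ be the total number of gaps. If each frame is the smallest possible, then $G\le K$.

A *point* is a pair $(i,t)$ with $t\in H_i$. A point with $t\in T_i$ that is adjacent to a gap is a *corner*. The origin $(0,0)$ also counts as a corner.

A *path* from $(j,s)$ to $(i,t)$ is a sequence $\pi_j=s,\pi_{j+1},\dots,\pi_i=t$ with $\pi_k\in H_k$. Its cost is $c(\pi)=\sum_{k=j+1}^if_k(\pi_k-\pi_{k-1})$. It is *feasible* if $\pi_k\in T_k$ for $j\le k<i$; the last point is exempt.

Let $D(p,q)$ be the least cost of a path from $p$ to $q$, feasible or not. For points at the same node, $D(p,q)$ is $0$ if $p=q$ and $+\infty$ otherwise. Computing $D((j,s),(i,t))$ for $j<i$ is a single-window problem, the analogue of $\mathrm{SOP}(j,i)$ in [6]. We call this computation a *query* of *span* $i-j$. The value is convex in $s$ and in $t$, since infimal convolution and restriction to an interval preserve convexity.

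Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. For sequences with increments in $[-U,U]$,

$$c(\pi\wedge\rho)+c(\pi\vee\rho)\le c(\pi)+c(\rho).\tag{2}$$

Indeed, on each arc the two new increments lie between the two old ones and have the same sum.

Let $V_i(t)$, also written $V(i,t)$, be the least cost of a feasible path from the origin to $(i,t)$. Then

$$V_i(t)=\min_{s\in T_{i-1}}\{V_{i-1}(s)+f_i(t-s)\}.$$

Let $\sigma_i(t)$ be the least minimizer. Following these predecessors from a point $q$ gives the *canonical path* to $q$. The *anchor* of $q$ is the last corner on this path strictly before $q$.

**Proposition 2.**

*(a) Each $\sigma_i$ is nondecreasing. The canonical path to $q$ is the coordinatewise least optimal feasible path to $q$.*

*(b) Let $p$ be the anchor of $q$. The part of the canonical path from $p$ to $q$ is the coordinatewise least path of cost $D(p,q)$ between these points. In particular, $V(q)=V(p)+D(p,q)$.*

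*Proof.* (a) If $t<t'$ and $\sigma_i(t')<\sigma_i(t)$, then (2) on the last arc shows that $\sigma_i(t')$ is also a minimizer for $t$, a contradiction. By (2), the optimal feasible paths to $q$ are closed under $\wedge$, so a least one exists. It uses the least optimal predecessor at every step.

(b) Let $\rho$ be the stated part of the canonical path. Let $\gamma$ be the least path of cost $D(p,q)$, which exists by (2). No interior point of $\rho$ is a corner. Hence every path from $p$ to $q$ that differs from $\rho$ by at most one in each coordinate is feasible.

Suppose that $\alpha=\max_k(\rho_k-\gamma_k)-1\ge0$. Put $\rho'=\rho\wedge(\gamma+\alpha)$ and $\gamma'=(\rho-\alpha)\vee\gamma$. Both lie between $\rho$ and $\gamma$, so both are paths from $p$ to $q$. Adding a constant to a sequence does not change its cost, so (2) gives

$$c(\rho')+c(\gamma')\le c(\rho)+c(\gamma).$$

Therefore $c(\rho')\le c(\rho)$. But $\rho'$ arises by lowering some coordinates of $\rho$ by one, and so is feasible. This contradicts (a). Thus $\rho\le\gamma$.

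If $\rho\ne\gamma$, put $\alpha=\max_k(\gamma_k-\rho_k)-1$, $\rho'=\rho\vee(\gamma-\alpha)$ and $\gamma'=(\rho+\alpha)\wedge\gamma$. The same inequality holds. Now $\gamma'\le\gamma$ and $\gamma'\ne\gamma$, so $c(\gamma')>c(\gamma)$. The feasible path $\rho'$ is then cheaper than $\rho$, a contradiction. □

Proposition 2 already gives a polynomial algorithm that examines all pairs of corners. Our aim is to avoid this quadratic number of queries.

### 4.2 Pieces and certificates

We define an ordered partition $\mathcal P_i$ of $T_i$ into intervals, called *pieces*. Each piece is labeled by a corner. The partition $\mathcal P_0$ has the single piece $\{0\}$, labeled by the origin.

The *image* of $X\in\mathcal P_{i-1}$ is $\sigma_i^{-1}(X)$, and it inherits the label of $X$. By Proposition 2(a), the nonempty images partition $H_i$ into intervals in the same order as the pieces. We obtain $\mathcal P_i$ by *cutting* the images:

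- remove the gaps;
- make each corner at node $i$ a singleton piece, labeled by itself;
- make each remaining maximal interval of an image a piece, with the label of that image.

By induction, the label of an image is the anchor of each of its points. Hence, on any image or piece at node $i$ with label $p$,

$$V_i(t)=V(p)+D(p,(i,t)).\tag{3}$$

An image is *intact* if it is nonempty and meets no gap and no corner. It then becomes a piece as it stands, and we regard it as the continuation of the old piece. All other pieces are *new*. A new piece at a node $i\ge1$ is a corner or adjoins a corner on the side away from its gap. So at most $4G+1$ new pieces occur in total.

For $X\in\mathcal P_j$, $i\ge j$ and $t\in H_i$, define

$$\Phi_X(i,t)=\min_{s\in X}\{V_j(s)+D((j,s),(i,t))\}.$$

This is the cost of reaching $(i,t)$ through $X$ if all later gaps are ignored. For pieces $X<Y<Z$ of $\mathcal P_j$, let

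$$W_i(X,Y,Z)=\{t\in H_i:\ \Phi_Y(i,t)<\Phi_X(i,t),\ \ \Phi_Y(i,t)\le\Phi_Z(i,t)\}$$

for $i>j$, and let $W_j(X,Y,Z)=Y$. Either $X$ or $Z$ may be absent. The corresponding condition is then omitted, here and below. We say that $Y$ *passes the test* between $X$ and $Z$ if $W_{j+1}(X,Y,Z)\ne\emptyset$.

A *certificate* for $Y$, issued at node $j$, stores the endpoints and labels of $Y$ and of its neighbors $X,Z$ in $\mathcal P_j$. It also stores its *expiry*: the first $i$ with $W_i(X,Y,Z)=\emptyset$, or $n+1$ if there is none. It is *valid* at node $i\ge j$ if the successive images of $X,Y,Z$ at nodes $j+1,\dots,i$ are all intact.

The algorithm sweeps over the nodes and keeps the list of pieces in a balanced search tree. The endpoints of a piece move at every node, so they are not kept up to date. They are recomputed from its certificate when needed.

**Algorithm 1** A sweep algorithm for problem (1)

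```
 1: Start with the list P_0 and issue a certificate for its piece.
 2: for i = 1, ..., n do
 3:    Queue the pieces whose certificates expire at i.
 4:    while the queue is not empty do
 5:       Remove a piece Y from the queue and mark it.
 6:       If Y fails the test between its present neighbors,
          delete Y from the list and queue those neighbors.
 7:    For each gap at node i, find the images that contain its ends
       and its corners. Record the value and anchor of each corner.
 8:    Cut the images to obtain P_i.
 9:    Issue certificates for the marked pieces, the new pieces and the
       neighbors of new pieces, replacing old ones. Erase the marks.
10: Follow the anchors back from (n,U) and fill in the times between them.
```

**Theorem 1.** *For any frames with $G$ gaps, Algorithm 1 solves (1) over integer times. Lines 1–9 make $O((G+1)\log(n+G)\log U)$ queries. Line 10 makes $O(n\log U)$ queries, of total span $O(n\log n\log U)$. Given the gaps, all other work is linear in $n$ plus the number of queries.*

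Three propositions prepare the proof. The first shows how to compute certificates.

**Proposition 3.** *Let $X<Y<Z$ be pieces of $\mathcal P_j$ with known endpoints and labels, and let the values of these labels be known. Let $i>j$ and write $W_k=W_k(X,Y,Z)$.*

*(a) The difference $\Phi_Y(i,t)-\Phi_X(i,t)$ is nonincreasing in $t$. The set $W_i$ is an interval and can be found with $O(\log U)$ queries.*

*(b) If $t\in W_i$ and $s$ attains the minimum in $\Phi_Y(i,t)=\min_s\{\Phi_Y(i-1,s)+f_i(t-s)\}$, then $s\in W_{i-1}$.*

*(c) The expiry can be found with $O(\log n\log U)$ queries.*

*Proof.* (a) Let $t<t'$. Take paths $\pi$ and $\rho$ attaining $\Phi_Y(i,t)$ and $\Phi_X(i,t')$. Then $\pi\wedge\rho$ runs from $X$ to $t$, and $\pi\vee\rho$ runs from $Y$ to $t'$. By (2),

$$\Phi_X(i,t)+\Phi_Y(i,t')\le\Phi_Y(i,t)+\Phi_X(i,t').$$

This proves monotonicity, and the same holds for the pair $Y,Z$. So two binary searches find $W_i$, provided that one value of $\Phi$ takes $O(1)$ queries.

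For a singleton piece this follows from (3). Otherwise let $X=[a,b]$, whose label $p$ lies at an earlier node. By (3), $\Phi_X(i,t)=V(p)+\min_{s\in X}g(s)$, where

$$g(s)=D(p,(j,s))+D((j,s),(i,t))$$

is convex on $H_j$. If $g(a)\le g(a+1)$, the minimum over $X$ is $g(a)$. If $g(b)\le g(b-1)$, it is $g(b)$. Otherwise $X$ contains a global minimizer of $g$, and the minimum is $D(p,(i,t))$.

(b) If $i-1=j$, then $s\in Y=W_j$, because $\Phi_Y(j,\cdot)$ is infinite outside $Y$. Otherwise, $\Phi_X(i-1,s)\le\Phi_Y(i-1,s)$ would give $\Phi_X(i,t)\le\Phi_Y(i,t)$. Likewise, $\Phi_Z(i-1,s)<\Phi_Y(i-1,s)$ would give $\Phi_Z(i,t)<\Phi_Y(i,t)$. Both contradict $t\in W_i$.

(c) By (b), once $W_k$ is empty it stays empty. Use binary search on $k$. □

The second proposition shows that tests between neighbors determine all the images.

**Proposition 4.**

*(a) For pieces $X<Y<Z$ of $\mathcal P_{i-1}$, the image of $Y$ is contained in $W_i(X,Y,Z)$. In particular, a piece that fails a test has an empty image.*

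*(b) Let $\mathcal Q$ be a sublist of $\mathcal P_{i-1}$ containing every piece with a nonempty image. Suppose that each $Y\in\mathcal Q$ passes the test between its neighbors $X,Z$ in $\mathcal Q$. Then the image of each such $Y$ equals $W_i(X,Y,Z)$.*

*Proof.* A time $t$ lies in the image of the first piece $Y\in\mathcal P_{i-1}$ that minimizes $\Phi_Y(i,t)$. This gives (a).

For (b), Proposition 3(a) gives a threshold $z_r$ such that the $r$th member of $\mathcal Q$ is at least as cheap as the next one exactly for $t\le z_r$. The set $W_i$ of the $r$th member is $H_i\cap(z_{r-1},z_r]$, with infinite thresholds at the two ends. These sets are nonempty, so the thresholds increase and the sets are disjoint. They contain the respective images, which cover $H_i$. Hence they equal the images. □

The third proposition is the main step. The functions $\Phi$ allow paths through later gaps, and such paths may be cheaper than all feasible ones. We show that they do not move the boundary between two neighboring pieces while both survive.

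**Proposition 5.** *Let a certificate $(X,Y,Z)$ issued at node $j$ be valid at node $i-1\ge j$. Denote the successive images by $X_k,Y_k,Z_k$, with $X_j=X$, $Y_j=Y$ and $Z_j=Z$.*

*(a) If $X_i,Y_i,Z_i$ are nonempty, then $W_i(X,Y,Z)=Y_i$.*

*(b) If $W_i(X,Y,Z)\ne\emptyset$, then $Y_{i-1}$ passes the test between $X_{i-1}$ and $Z_{i-1}$.*

*Proof.* We first note that

$$\Phi_X(k,t)=V_k(t)\qquad\text{for }j\le k\le i\text{ and }t\in X_k,\tag{4}$$

and likewise for $Y$ and $Z$. The canonical path to $(k,t)$ passes through $X$, so $\Phi_X(k,t)\le V_k(t)$. Conversely, $X$ and $X_k$ have the same label $p$. So (3) gives $\Phi_X(k,t)\ge V(p)+D(p,(k,t))=V_k(t)$.

(a) Take $u\in X_i$ and $w\in Y_i$. Let $\rho$ and $\beta$ be the canonical paths to $(i,u)$ and $(i,w)$, restricted to nodes $j,\dots,i$. For a path $\pi$ starting in $X\cup Y$, put $C(\pi)=V_j(\pi_j)+c(\pi)$. Inequality (2) also holds for $C$. By (4),

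$$C(\rho)=\Phi_X(i,u),\qquad C(\beta)=\Phi_Y(i,w).$$

For $j<k<i$, the set $X_k\cup Y_k$ is an interval contained in $T_k$, and it contains $\rho_k$ and $\beta_k$. Hence every path that starts in $X\cup Y$ and lies between $\rho$ and $\beta$ is feasible.

Let $\pi$ attain $\Phi_Y(i,u)$. The path $\pi\vee\beta$ runs from $Y$ to $w$, so it costs at least $C(\beta)$. By (2), $\pi'=\pi\wedge\beta$ costs at most $C(\pi)$. Next, $\pi'\wedge\rho$ runs from $X$ to $u$, so it costs at least $C(\rho)$. Thus $\pi''=\pi'\vee\rho$ costs at most $C(\pi)$. This path lies between $\rho$ and $\beta$ and ends at $u$. It is therefore feasible, and

$$\Phi_X(i,u)=V_i(u)\le C(\pi'')\le\Phi_Y(i,u).\tag{5}$$

Now let $\pi$ attain $\Phi_X(i,w)$. The path $\pi\wedge\rho$ runs from $X$ to $u$, so $\pi'=\pi\vee\rho$ costs at most $C(\pi)$. The path $\pi'\vee\beta$ runs from $Y$ to $w$, so $\pi''=\pi'\wedge\beta$ also costs at most $C(\pi)$. Again $\pi''$ is feasible. It ends at $w$ but starts in $X$, strictly below $\beta_j$. By Proposition 2(a), it is not the final part of an optimal feasible path to $(i,w)$. Hence

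$$\Phi_Y(i,w)=V_i(w)<C(\pi'')\le\Phi_X(i,w).\tag{6}$$

The intervals $X_i$ and $Y_i$ are adjacent. By (5), (6) and Proposition 3(a), we have $\Phi_Y(i,t)<\Phi_X(i,t)$ exactly when $t\ge\min Y_i$. The same argument for $Y,Z$ shows that $\Phi_Y(i,t)\le\Phi_Z(i,t)$ exactly when $t\le\max Y_i$. If a neighbor is absent, $Y_i$ reaches the corresponding end of $H_i$. This proves (a).

(b) We have $W_{i-1}(X,Y,Z)=Y_{i-1}$, by definition if $i-1=j$ and by (a) otherwise. Take $t\in W_i(X,Y,Z)$. Proposition 3(b) and (4) give

$$\Phi_Y(i,t)=\Phi_{Y_{i-1}}(i,t).$$

Restricting the predecessor to $X_{i-1}$ or to $Z_{i-1}$ and using (4) gives

$$\Phi_X(i,t)\le\Phi_{X_{i-1}}(i,t),\qquad \Phi_Z(i,t)\le\Phi_{Z_{i-1}}(i,t).$$

So $t\in W_i(X_{i-1},Y_{i-1},Z_{i-1})$. □

*Proof of Theorem 1.* We show by induction that, after iteration $i$, the list is $\mathcal P_i$, the values and anchors of all corners up to node $i$ are known, and every piece has a certificate valid at node $i$. This holds for $i=0$. Assume it for $i-1$.

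*Lines 3–6.* By Proposition 5(a), the endpoints of any piece of $\mathcal P_{i-1}$ can be recovered from its certificate with $O(\log U)$ queries. Each test therefore takes $O(\log U)$ queries. By Proposition 4(a), only pieces with empty images are deleted.

When the queue is empty, every remaining piece passes the test between its present neighbors. If the piece was ever queued, its last test used those neighbors. If it was never queued, its neighbors are unchanged and its certificate has not expired, so Proposition 5(b) applies. By Proposition 4(b), the remaining pieces are exactly those with nonempty images. Any one image can now be computed with $O(\log U)$ queries.

*Lines 7–9.* A search in the tree computes $O(\log(G+2))$ images. The label of the image found for a corner is its anchor, and (3) gives its value. Images covered by a gap and its corners are removed without further queries. Cutting and issuing certificates require $O(1)$ further images per gap and per marked piece. We compute these before altering the list.

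Consider a piece $Y$ that keeps its old certificate $(X,Y,Z)$. Its image is intact, since it is not new. The images of $X$ and $Z$ are nonempty, since $Y$ is unmarked. Suppose that the image of $X$ were not intact. The point just below $Y_i$ is not in a gap, because $Y_i$ contains no corner. That point would then belong to a new piece adjacent to $Y_i$, and $Y$ would have received a new certificate. The same holds for $Z$. So the old certificate is valid at node $i$, which completes the induction.

*Number of queries.* There are at most $4G+1$ new pieces, and hence at most that many deletions. Each deletion in Line 6 queues at most two pieces. If a certificate expires at node $i$, then by Proposition 5(a) one of its three pieces has an empty image and is deleted at node $i$. Each deletion accounts for at most three such expiries.

Thus there are $O(G+1)$ tests, certificates and searches altogether. Each uses $O(\log(n+G)\log U)$ queries. Keeping certificates in buckets by expiry, and maintaining the tree, fits within the stated bound on other work.

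*Line 10.* The label of the only piece at node $n$ is the anchor of $(n,U)$. The recorded anchors then lead back to the origin. Let $p,q$ be consecutive points of this chain, and let $k$ be a middle node strictly between them, if there is one. By Proposition 2(b), the canonical time at node $k$ is the least minimizer of the convex function

$$s\mapsto D(p,(k,s))+D((k,s),q).$$

Binary search finds it with $O(\log U)$ queries. Each half of the path is again the least minimum-cost path between its ends, so we recurse. Every node is handled once. There are $O(\log n)$ levels of recursion, each of total span $O(n\log U)$. □

## 5 Algorithms to solve the single-window subproblem

We now implement the queries. Different choices of frames give the two running times.

**Theorem 2.** *Problem (1) over integer times can be solved deterministically*

*(a) in $O(n(K+1)\log n\log(n+K)\log^2U)$ time, if the $f_i$ are convex and given by an evaluation oracle;*

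*(b) in $O(P\log P+(n+K)\log(n+K)\log U\log P)$ time, if the $f_i$ are convex and piecewise linear with integer breakpoints, and their $P$ segments are listed explicitly.*

Since $K\le(n+1)U$ and $n\le U$, the bound in (a) is $O(n(K+1)\log^4U)$.

*Proof.* (a) We use the following result of [14]. Consider a separable convex function of $m$ bounded nonnegative integer variables with prescribed sum $B$, subject to integer lower and upper bounds on the prefix sums. Given an evaluation oracle, it can be minimized in $O(m\log(m+1)\log(B+2))$ time.

Take the smallest frames, so that $G\le K$. A query of span $m$ has the above form in the variables $\pi_k-\pi_{k-1}+U$, with $B\le(m+1)U$. It therefore takes $O(m\log n\log U)$ time. Now apply Theorem 1.

(b) Take $H_i=[0,U]$ for $0<i<n$, so that $G\le K+2n$. By Theorem 1, it suffices to answer a query in $O(\log P)$ time after $O(P\log P)$ preprocessing.

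Consider $D((j,s),(i,t))$. Put $\Delta=t-s$, $\ell=\sum_k\ell_k$ and $F=\sum_kf_k(\ell_k)$, with sums over $j<k\le i$. Both sums are available from prefix sums. First ignore the frames and minimize $\sum_kf_k(x_k)$ subject to $\sum_kx_k=\Delta$.

- If $\Delta\le\ell$, the minimum is $F+M(\ell-\Delta)$. Indeed, $f_k(x)\ge f_k(\ell_k)+M(\ell_k-x)$, with equality for $x\le\ell_k$. A minimizer can be chosen with all $x_k\ge0$ or with all $x_k\le0$.
- If $\Delta>\ell$, every minimizer has $x_k\ge\ell_k$ for all $k$, since $M>\max_k\Lambda_k$. By convexity, the minimum is $F$ plus the sum of the $\Delta-\ell$ smallest increments $f_k(x+1)-f_k(x)$ with $j<k\le i$ and $\ell_k\le x<U$.

In both cases some minimizer gives a monotone path from $s$ to $t$. This path respects the frames, so the formulas give $D$.

To evaluate the second formula, sort all segments by slope and build a balanced binary tree over them. In version $k$ of the tree, each vertex stores the total length and total cost increment of the segments below it that belong to arcs $1,\dots,k$. Path copying [2] constructs all versions in $O(P\log P)$ time. The difference between versions $i$ and $j$ describes the arcs of the query. One simultaneous descent finds the sum of the $\Delta-\ell$ smallest increments in $O(\log P)$ time. □

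## 6 A lower bound for general convex costs

The product $nK$ in Theorem 2(a) cannot be avoided.

**Theorem 3.** *Let $n\ge4$, $K\ge2$ and $U\ge(nK)^4$. Consider a randomized algorithm that accesses the convex costs only by evaluation. Suppose that it returns an optimal integer schedule with probability at least $2/3$ on every feasible instance with $n$ arcs, horizon $U$ and at most $K$ extra windows. Then it makes $\Omega(nK\log U)$ evaluations in the worst case.*

*Proof.* We construct $\Omega(K)$ choices of windows that tie in cost, and hide a small saving on one arc of one choice. Costs are defined at integers and interpolated linearly. An evaluation at a real argument can be replaced by two at integers, so we consider only the latter.

Put $m=n-3$ and $J=\lfloor K/2\rfloor+1$. Let $R=2^d$ be the largest power of two with $4n^2J^3R\le U$. The hypotheses give $d=\Omega(\log U)$. Put $S=4nRJ^2$ and $y_k=kS$ for $1\le k\le J$.

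*Hiding a minimizer.* For $z\in\{0,\dots,R-1\}$ and $0\le r\le d$, let $I_r(z)$ be the set of $d$-bit integers that share their first $r$ bits with $z$. Define the convex function

$$h_z(x)=\max_{0\le r\le d}R^{d-r}\operatorname{dist}(x,I_r(z)).$$

It vanishes at $z$ and is at least $1$ at every other integer. If $r$ is the first index with $x\notin I_r(z)$, then term $r$ attains the maximum. This is because, for $r'>r$,

$$\operatorname{dist}(x,I_{r'}(z))\le\operatorname{dist}(x,I_r(z))+R-1\le R\operatorname{dist}(x,I_r(z)).$$

So for $0\le x<R$, the value $h_z(x)$ depends on $z$ only through its bits up to the first disagreement with $x$. For other $x$ it does not depend on $z$.

*The instance.* For each *cell* $(i,k)$ with $1\le i\le m$ and $1\le k\le J$, draw $z_{ik}$ independently and uniformly. Also draw one special cell $(i^*,k^*)$ uniformly. Put $g_{ik}=h_{z_{ik}}$ for the special cell and $g_{ik}=\max\{h_{z_{ik}},1/2\}$ for the others. Let $\lambda_k(x)=x^2-(x-y_k)^2$, which is affine, and let $\eta=1/(2UR^d)$. All $\ell_i$ are zero, and the costs are

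$$
\begin{aligned}
f_i(x)&=\max_k\{\lambda_k(x)+\eta\,g_{ik}(x-y_k)\}\qquad(1\le i\le m),\\
f_{m+1}(x)&=\max_k\lambda_k(x),\qquad f_{m+2}(x)=(m+1)S^2x,\qquad f_n(x)=0.
\end{aligned}
$$

They are convex. On $[0,U]$ we have $0\le\eta g_{ik}(x-y_k)\le1$. If $|x-y_k|\le S/4$, then $\lambda_k(x)\ge\lambda_l(x)+1$ for all $l\ne k$. So term $k$ attains the maximum in $f_1,\dots,f_{m+1}$ on this range.

Let $T_0=\{0\}$, $T_n=\{U\}$, and $T_i=[0,U]$ for $1\le i\le m$. Let $T_{m+1}$ consist of the times $\tau_k=(m+1)y_k$, and let $T_{m+2}$ consist of the times $\tau_k'=\tau_k+J^2-k^2$. All these times lie in $[0,U]$, and there are $2(J-1)\le K$ extra windows.

*The optimum.* Suppose that $t_{m+1}=\tau_k$. Bounding each maximum below by its term $k$ shows that the first $m+1$ arcs cost at least

$$(m+1)S^2k^2+\tfrac\eta2\big(m-\mathbf 1[k=k^*]\big).$$

The travel times $y_k+z_{ik}$ for $i\le m$, followed by $y_k-\sum_iz_{ik}$, attain this bound, because $mR\le S/4$.

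The times $\tau'_l$ increase with $l$, and $\tau_l'<\tau_k$ for $l<k$. So the best next time is $\tau_k'$, at cost $(m+1)S^2(J^2-k^2)$. The total is a constant minus $\frac\eta2\mathbf 1[k=k^*]$. Every optimal schedule therefore has $t_{m+1}=\tau_{k^*}$.

*Counting evaluations.* Suppose that the algorithm makes at most $Q$ evaluations. By averaging, we may fix its random bits so that it succeeds with probability at least $2/3$ on our distribution. Run it on the instance with the same $z_{ik}$ but no special cell. Say that this run *hits* $(i,k)$ if it evaluates $f_i(y_k+z_{ik})$.

An evaluation depends on at most one cell. Reveal the bits of that cell up to the first disagreement with $x-y_k$, where $x$ is the argument, or all its bits in case of a hit. These bits determine the answer. Given the history, the unrevealed bits are independent and uniform. Each newly revealed bit is a disagreement with probability $1/2$, so an evaluation reveals at most two new bits in expectation. A hit cell has all $d$ bits revealed. The expected number of hit cells is therefore at most $2Q/d$.

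This run is independent of $(i^*,k^*)$. It coincides with the actual run unless it hits the special cell. Hence

$$\frac23\le\frac1J+\frac{2Q}{dmJ}.$$

Since $J\ge2$, we get $Q\ge dmJ/12=\Omega(nK\log U)$. □

The theorem concerns exact optimization with arbitrary convex costs. It does not exclude faster algorithms for particular fuel models.

## 7 A small example

Let $n=3$, $f_i(x)=x^2$, $\ell_i=0$, $t_0=0$ and $t_3=30$, with

$$T_1=[0,7]\cup[14,30],\qquad T_2=[0,13]\cup[22,30].$$

Without windows the optimum is $(t_1,t_2)=(10,20)$. Node 1 has the larger violation, and its nearest admissible time is $7$. The rule of [6], applied to the nearest window, would fix $t_1=7$. The best completion is then $t_2=22$, of cost $338$.

With frames $[0,30]$ at nodes 1 and 2, Algorithm 1 proceeds as follows.

| Node | Nonempty images | Pieces after cutting |
|---|---|---|
| 1 | $[0,30]$ | $[0,6],\ \{7\},\ \{14\},\ [15,30]$ |
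| 2 | $[0,13],\ [14,21],\ [22,29],\ \{30\}$ | $[0,12],\ \{13\},\ \{22\},\ [23,29],\ \{30\}$ |

The image of $\{7\}$ falls entirely into the gap at node 2. The anchors of the destination lead back through $(2,22)$ and $(1,14)$. The optimal schedule is $(t_1,t_2)=(14,22)$, of cost $324$.

## 8 Conclusion

Speed optimization with heterogeneous convex costs remains efficiently solvable when nodes have several time windows. For integer times, $K$ extra windows multiply the work by $K+1$, up to logarithmic factors. In the oracle model with a long horizon, this is necessary. For explicit piecewise linear costs, the running time is near-linear. Our results are worst-case bounds, and we have not run computational experiments. Two questions remain open: closing the logarithmic gap between Theorems 2(a) and 3, and extending the near-linear bound to the nonconvex node penalties of [5].
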